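# Sharp Width Bounds for Affine Relaxations of Nonlinear Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Singer and Barton (Journal of Global Optimization 34, 159–190, 2006) encloses the solution of a parametric differential equation between affine functions obtained from one integration. We determine how much this loses against the componentwise nonlinear convex relaxations developed since. Initial conditions are assumed affine and right-hand side relaxations Lipschitz. The loss is the ratio of maximal enclosure widths in the worst state, and systems may have arbitrarily many states. On any convex body $P\subset\mathbb R^n$ of parameters, the best factor that can be guaranteed is exactly one plus the Minkowski asymmetry of $P$, hence 2 on a box and $n+1$ on a simplex. An explicit rule attains it. For systems with natural state bounds, no choice of hyperplanes guarantees less, even with complete knowledge of the system. With $k$ separate integrations the best factor on a fixed $P$ is $1+\Theta(k^{-1/n})$, and on a box any fixed factor below 2 requires $k$ exponential in $n$. These last two bounds hold even with exact state bounds.

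**Key words:** Affine relaxations, differential inequalities, dynamic optimization, Minkowski asymmetry

## 1. Introduction

Deterministic global optimization with embedded differential equations spends most of its time in numerical integration. A convex relaxation of the states must normally be integrated again for each parameter value at which it is needed. An affine relaxation is known on the whole parameter set after one integration with sensitivities. It is therefore natural to ask how much tightness must be given up for this saving.

Singer and Barton (2006a,b) obtain affine relaxations by linearizing convex and concave relaxations of the right-hand side along a reference trajectory. They count the resulting economy among the main advantages of their algorithm. They also observe that tightness depends on the linearization, and that they have no way of identifying the better choice in advance (2006a, Section 6.3). Harwood and Barton (2018) extend affine relaxations to constrained systems.

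Scott et al. (2013) and Scott and Barton (2013) avoid linearization by integrating nonlinear auxiliary equations, whose convergence is analyzed by Schaber et al. (2019). Song and Khan (2022) minimize a convex relaxation of each right-hand side over a face of the current enclosure. With McCormick relaxations as input, their enclosures are at least as tight as those of Scott and Barton. Their construction is our benchmark. Its drawback is that each new parameter value costs a new integration.

Affine bounds can also be recovered as subtangents of nonlinear relaxations (Khan, 2018; Song, 2021). The closest earlier result is due to Cao et al. (2019), who show that subtangents inherit second-order convergence under suitable assumptions. That is an upper bound for a particular construction. We know of no earlier lower bound covering every choice of linearization.

In this paper we determine the smallest factor $\rho_k(P)$ by which $k$ separately integrated affine relaxations can always match the nonlinear width in all states at once. For affine initial conditions, Lipschitz right-hand side relaxations and any convex body $P\subset\mathbb R^n$, we prove

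$$\rho_1(P)=1+s(P),\qquad \rho_k(P)=1+\Theta(k^{-1/n}),$$

where $s(P)$ is the Minkowski asymmetry and the implied constants depend on $P$. We also prove that a fixed factor in $(1,2)$ on a box takes $2^{\Theta(n)}$ integrations, and that $\rho_k=\Theta(1+n/\ln 2k)$ on a simplex.

The upper bounds follow from quasilinearization (Kalaba, 1959) and elementary convexity. The main contribution is the lower bounds. They allow every valid hyperplane, chosen separately for each equation and each time with full knowledge of the system. They are worst-case results over systems with many states. The exact value of $\rho_1$ is proved with natural bounds as state bounds, while the other lower bounds hold for exact state bounds as well.

## 2. Problem Formulation

Throughout, $P\subset\mathbb R^n$ is compact and convex with nonempty interior, and $\|g\|=\max_P|g|$. Vector inequalities are componentwise, and $a^\pm=\max\{\pm a,0\}$.

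**DEFINITION 2.1.** A *system on $P$* consists of the following data.

1. An equation $\dot x=f(t,x,p)$, $x(t_0,p)=x_0(p)\in\mathbb R^{n_x}$, with $x_0$ affine and a unique Carathéodory solution on $[t_0,t_f]$ for each $p\in P$.
2. State bounds $X(t)=[x^L(t),x^U(t)]$ containing $x(t,p)$ for all $p\in P$.
3. Functions $u_i,o_i$ on $[t_0,t_f]\times\mathbb R^{n_x}\times\mathbb R^n$ with $u_i\le f_i\le o_i$ on $X(t)\times P$. They are measurable in $t$, bounded at $(z,p)=0$, and Lipschitz in $(z,p)$ uniformly in $t$. In $(z,p)$, each $u_i$ is convex and each $o_i$ is concave.

A Lipschitz convex function on $X(t)\times P$ extends to one on the whole space, so the global domain in item 3 is only a convenience.

For an affine function $A(z,p)=a\cdot z+b\cdot p+e$ attached to equation $i$, put

$$A^\downarrow(c,C,p)=a_ic_i+\sum_{j\ne i}(a_j^+c_j-a_j^-C_j)+b\cdot p+e,$$

and define $A^\uparrow$ by exchanging $c$ and $C$. When $c\le C$, these are the minimum of $A(\cdot,p)$ on the face $z_i=c_i$ of $[c,C]$ and its maximum on the face $z_i=C_i$.

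**DEFINITION 2.2.** Let $A_i(t,\cdot)\le f_i(t,\cdot)\le B_i(t,\cdot)$ on $X(t)\times P$, where $A_i,B_i$ are affine with coefficients integrable in $t$. An *affine relaxation* is a solution of

$$\dot c_i=A_i^\downarrow(t,c,C,p),\qquad \dot C_i=B_i^\uparrow(t,c,C,p)\tag{1}$$

whose initial values are affine in $p$ and enclose $x_0$ on $P$.

This is the construction of Singer and Barton (2006a, Theorem 3.9), with any right-hand side relaxations, reference trajectory and subgradients. The hyperplanes need not be related to $u_i$ and $o_i$.

We use the standard comparison principle (Walter, 1970). Let $G(t,w)$ be measurable in $t$ and Lipschitz in $w$ with an integrable constant. Let it be quasimonotone, meaning that $G_i$ is nondecreasing in $w_j$ for $j\ne i$. If $v,w$ are absolutely continuous, $v(t_0)\le w(t_0)$, and $\dot v\le G(t,v)$, $\dot w\ge G(t,w)$ almost everywhere, then $v\le w$.

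In the variables $w=(c,-C)$, Equation (1) is linear and quasimonotone, and $(x,-x)$ is a supersolution. Hence $c$ and $C$ are affine in $p$, and $c\le x\le C$.

**DEFINITION 2.3.** The *nonlinear relaxation* $(\bar c,\bar C)$ starts at $(x_0,x_0)$ and solves

$$\dot{\bar c}_i=\max_{A\le u_i(t,\cdot)}A^\downarrow(\bar c,\bar C,p),\qquad \dot{\bar C}_i=\min_{B\ge o_i(t,\cdot)}B^\uparrow(\bar c,\bar C,p),\tag{2}$$

where $A$ and $B$ range over affine minorants and majorants.

Their slopes are uniformly bounded, so the extrema are attained, and (2) is Lipschitz and quasimonotone in $(\bar c,-\bar C)$. For $\bar c\le\bar C$, the minimax theorem turns the first equation into

$$\dot{\bar c}_i=\min\{u_i(t,z,p):\bar c\le z\le\bar C,\ z_i=\bar c_i\},$$

and similarly for the second. These are the equations of Song and Khan (2022), apart from a safeguard discussed in Remark 3.5.

Given $k$ affine relaxations $(c^j,C^j)$, define the widths

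$$W_i(t)=\Big\|\min_jC_i^j(t,\cdot)-\max_jc_i^j(t,\cdot)\Big\|,\qquad \bar W_i(t)=\|\bar C_i(t,\cdot)-\bar c_i(t,\cdot)\|.$$

Each relaxation solves its own copy of (1), and the enclosures are intersected afterwards.

**PROBLEM 2.4.** Determine the infimum $\rho_k(P)$ of the numbers $\rho$ such that every system on $P$ has $k$ affine relaxations with

$$W_i(t_f)\le\rho\,\bar W_i(t_f),\qquad i=1,\dots,n_x.$$

## 3. Selection of the Linearization

We first show that one affine relaxation can touch the nonlinear relaxation in every state and at every time. The argument is that of Kalaba (1959). Salman et al. (2019) give a related duality for neural networks.

**THEOREM 3.1.** *For each $q\in P$ there is an affine relaxation with $c^q\le\bar c$ and $C^q\ge\bar C$ on $[t_0,t_f]\times P$, and with equality at $p=q$ for all $t$.*

*Proof.* Choose $A_i(t,\cdot)$ and $B_i(t,\cdot)$ to attain the extrema in (2) along the solution with $p=q$. The choice can be made measurably (Rockafellar and Wets, 1998, Theorem 14.37). The slopes are bounded, and so are the constant terms, because the extrema are bounded along this solution.

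Solve (1) from $(x_0,x_0)$. For every $p$, the pair $(c^q,-C^q)$ is a subsolution of (2), which gives the inequalities. At $p=q$ the nonlinear relaxation itself solves (1), and uniqueness gives equality. □

In particular, $\bar c=\max_qc^q\le x\le\min_qC^q=\bar C$.

The selection needs no information about later times. At time $t$, minimize $u_i(t,\cdot,q)$ over the lower $i$th face of the current box $[c(t,q),C(t,q)]$, and take a supporting hyperplane with the same minimum on that face. Treat $o_i$ symmetrically. It remains to choose $q$.

The Minkowski asymmetry of $P$ is

$$s(P)=\min\{\lambda>0:\ P\subset(1+\lambda)q-\lambda P\text{ for some }q\in P\},$$

and a minimizing $q$ is a Minkowski center. One has $1\le s(P)\le n$, with $s=1$ for centrally symmetric bodies and $s=n$ for simplices (Grünbaum, 1963). Let $K$ be the cone of affine functions that are nonnegative on $P$. The following dual description is standard.

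**LEMMA 3.2.** *Let $p,q\in P$ and $\lambda>0$. Then $p\in(1+\lambda)q-\lambda P$ if and only if $y(p)\le(1+\lambda)y(q)$ for all $y\in K$.*

*Proof.* The point $p'=((1+\lambda)q-p)/\lambda$ satisfies $\lambda y(p')=(1+\lambda)y(q)-y(p)$. By separation, $p'\in P$ exactly when $y(p')\ge0$ for all $y\in K$. □

**COROLLARY 3.3.** *If $q^1,\dots,q^k\in P$ and the sets $(1+\lambda)q^j-\lambda P$ cover $P$, then the corresponding relaxations of Theorem 3.1 satisfy $W_i(t)\le(1+\lambda)\bar W_i(t)$ for all $i$ and $t$. In particular, $\rho_1(P)\le1+s(P)$.*

*Proof.* The function $C_i^{q^j}(t,\cdot)-c_i^{q^j}(t,\cdot)$ belongs to $K$ and is at most $\bar W_i(t)$ at $q^j$. Apply Lemma 3.2. □

The factor does not depend on the horizon, the Lipschitz constants or the number of states. An arbitrary choice among active hyperplanes has no such guarantee.

**EXAMPLE 3.4.** Consider $\dot x=px$, $x(0)=1$, $P=[-a,a]$, with the exact bounds $X(t)=[e^{-at},e^{at}]$. Up to the sign of the state, this is the equation of Example 3.11 in Singer and Barton (2006a). The convex envelope of $pz$ is the maximum of the planes

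$$-az+e^{-at}(p+a)\qquad\text{and}\qquad az+e^{at}(p-a).$$

After the sign change, the three kinds of reference trajectory in their case studies become $(z,p)=(e^{at},-a)$, $(e^{-at},a)$ and $(\cosh at,0)$. The planes agree at all three, so either may be selected. They give, respectively,

$$c=e^{-at}(1+(p+a)t)\qquad\text{and}\qquad c=e^{at}(1+(p-a)t).$$

Both planes of the concave envelope give $C=\cosh at+(p/a)\sinh at$. The first choice has width below $e^{at}$. The second has width above $(2at-1)e^{at}$, as seen at $p=-a$. The rule of Theorem 3.1 with $q=0$ selects the first, because $c(t,0)\le1<\cosh at$ for $t>0$.

*Remark 3.5.* Published nonlinear relaxations include a safeguard that keeps them inside $X(t)$. Definition 2.3 reproduces its effect to any accuracy when $b=(x^L,-x^U)$ is Lipschitz in $t$.

Write (2) as $\dot w=G(t,w,p)$, with Lipschitz constant $L$ in the maximum norm. Let $\hat w\ge b$ be an absolutely continuous valid enclosure that satisfies equation $i$ almost everywhere on $\{\hat w_i>b_i\}$. Add $\kappa(x_i^L-z_i)^+$ to $u_i$ and subtract $\kappa(z_i-x_i^U)^+$ from $o_i$. This changes nothing on $X(t)\times P$, and it adds $\kappa(b_i-w_i)^+$ to $G_i$. If $\Gamma$ bounds $|\dot b_i|+|G_i(t,\hat w,p)|$, then

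$$\hat w-(\Gamma/\kappa)e^{L(t-t_0)}\mathbf 1$$

is a subsolution of the modified equations. Indeed, the exponential absorbs the change in $G$, and the penalty is at least $\Gamma$ on $\{\hat w_i=b_i\}$. Corollary 3.3 therefore holds against the safeguarded relaxations up to an additive $O(1/\kappa)$.

## 4. Optimality for One Integration

The lower bound has two parts. We first build systems in which every affine relaxation must make a prescribed set of choices. We then show that any set of choices with a bounded loss is controlled by a single point of $P$.

### 4.1. NETWORKS AND THEIR REALIZATION

**DEFINITION 4.1.** A *network* is a finite sequence of nodes $v$, each carrying a concave function $V_v\ge0$ on $P$. A *labeling* assigns to each node a function $y_v\in K$. There are three kinds of node, where $v'$ and $v''$ denote earlier nodes.

| Node | Function $V_v$ | Label $y_v$ |
|---|---|---|
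| Leaf | minimum of finitely many members of $K$ | any convex combination of those members |
| Sum | $\sum_{v'}\alpha_{vv'}V_{v'}$, with $\alpha_{vv'}\ge0$ | $\sum_{v'}\alpha_{vv'}y_{v'}$ |
| Minimum | $\min\{V_{v'},V_{v''}\}$ | any convex combination of $y_{v'}$ and $y_{v''}$ |

Every labeling satisfies $y_v\ge V_v$.

**LEMMA 4.2.** *For every network and $\eta\in(0,1)$ there is a system on $P$, with one state per node, such that $\bar W_v(t_f)=\|V_v\|$ and the following holds. For any $k$ affine relaxations there are $k$ labelings with*

$$W_v(t_f)\ge(1-\eta)\big\|\min_jy_v^j\big\|\qquad\text{for all }v.\tag{3}$$

*The equations are at most quadratic in the states, and $X(t)=[0,1]^{n_x}$. If there are no minimum nodes, the equations may instead be taken affine in the states, with exact state bounds.*

*Proof.* Scale the leaves by a common constant so that all possible labels are at most 1. Only ratios will be used, so we regard the network as normalized in this way. Fix an interior point $p^\circ$ and put $P'=\eta p^\circ+(1-\eta)P$. Let $\chi:P\to[0,1]$ be smooth, equal to 1 on $P'$ and to 0 on $\partial P$.

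In the general case put $\Lambda=0$. For the version with exact state bounds, choose $\Lambda>0$ so large that $\Lambda p_1+1\le\Lambda\max_Pp_1$ on $P'$.

Number the nodes $1,\dots,n_x$ and let $[t_0,t_f]=[0,n_x]$. Every state starts at $\Lambda p_1$. Outside the interval $(v-1,v]$ put $f_v=u_v=o_v=0$. On that interval use the following functions.

| Node | $f_v$ | $u_v$ | $o_v$ |
|---|---|---|---|
| Leaf | $\chi(p)V_v(p)$ | $0$ | $V_v(p)$ |
| Sum | $\sum_{v'}\alpha_{vv'}(z_{v'}-\Lambda p_1)$ | $f_v$ | $f_v$ |
| Minimum | $z_{v'}z_{v''}$ | $0$ | $\min\{z_{v'},z_{v''}\}$ |

By induction, $0\le x_v-\Lambda p_1\le V_v\le1$, and $x_v=\Lambda p_1$ on $\partial P$. Also by induction, $\bar c_v=\Lambda p_1$ at all times and $\bar C_v=\Lambda p_1+V_v$ for $t\ge v$. Hence $\bar W_v(t_f)=\|V_v\|$. In both versions,

$$[\Lambda p_1,\Lambda p_1+1]^{n_x}\subset X(t)\qquad\text{for }p\in P'.\tag{4}$$

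For exact bounds this holds because $p_1$ attains its extreme values on $\partial P$.

Now take any affine relaxation. The affine function $c_v$ is at most $\Lambda p_1$ on $\partial P$, and therefore on $P$. Put $h_v=C_v-\Lambda p_1\ge0$. Fix $p\in P'$ and define a test point by

$$z_v(t)=\Lambda p_1+\min\{h_v(t,p),1\}.$$

It lies in $[c,C]$, and by (4) it lies in $X(t)$. Whenever $h_v<1$ it lies on the face $z_v=C_v$. At almost all such times,

$$\dot h_v\ge B_v(t,z,p)\ge f_v(t,z,p)\ge0.\tag{5}$$

Thus $\min\{h_v,1\}$ is nondecreasing in $t$.

During the interval of a minimum node we have the stronger bound $B_v(t,z,p)\ge\min\{z_{v'},z_{v''}\}$. To see this, write $z$ as the average over $\tau\in(0,1)$ of the vertices $(\mathbf 1[z_i>\tau])_i$ of $[0,1]^{n_x}$, and average the inequality $B_v\ge f_v$ over these vertices.

We construct inductively a labeling with $h_v(t,\cdot)\ge y_v$ on $P'$ for $t\ge v$. According to the kind of node, let $g_v$ be $V_v$, $\sum\alpha_{vv'}y_{v'}$ or $\min\{y_{v'},y_{v''}\}$. Then $g_v\le1$. By (5), its strengthening and the induction hypothesis, $\dot h_v\ge g_v(p)$ on $(v-1,v]$ as long as $h_v<1$. Hence $h_v(v,\cdot)\ge g_v$ on $P'$.

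The function $h_v(v,\cdot)$ is affine. By the minimax theorem, an affine function that dominates a finite minimum of affine functions on $P'$ dominates one of their convex combinations there. This supplies $y_v$. Since $y_v\le1$, monotonicity of $\min\{h_v,1\}$ preserves the inequality at later times.

Apply this to each of the $k$ relaxations. For $p\in P$, the point $p'=\eta p^\circ+(1-\eta)p$ lies in $P'$, and $y_v^j(p')\ge(1-\eta)y_v^j(p)$. Evaluating the width at $p'$ gives (3). □

### 4.2. RIGIDITY OF LABELINGS

**THEOREM 4.3.** *Let $\rho>1$. If every network has a labeling with $\|y_v\|\le\rho\|V_v\|$ at all nodes, then $\rho\ge1+s(P)$.*

*Proof.* Consider all finite formal expressions built from members of $K$ by the operations $\alpha E+\beta F$, with $\alpha,\beta\ge0$, and $E\wedge F$. Reading $\wedge$ as the minimum gives a function $V_E$. Assigning a weight in $[0,1]$ to every expression of the form $E\wedge F$ determines labels $y_E$.

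Each condition

$$\|y_E\|\le\rho\|V_E\|\tag{6}$$

is closed and involves finitely many weights. Any finite set of these conditions can be met, because finitely many expressions and their subexpressions form a network. By Tychonoff's theorem, one assignment satisfies (6) for all $E$. Fix it.

Let $K^\circ$ be the open cone of affine functions that are strictly positive on $P$. For $r\in P$ and $y\in K^\circ$, define

$$N_r(y)=\inf\{V_E(r):\ y_E\ge y\text{ on }P\}.$$

Taking $E=y$ shows that

$$0\le N_r(y)\le y(r).\tag{7}$$

The function $N_r$ is nondecreasing. It is positively homogeneous and subadditive, because labels and values both respect sums. It is therefore convex and locally Lipschitz. Any member of $K^\circ$ dominates a positive multiple of any other, so $N_r$ is either identically zero or everywhere positive.

*Step 1. For each $y\in K^\circ$ there is $r\in P$ with $\rho N_r(y)\ge\|y\|$.*

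For $E$ with $y_E\ge y$, let $R_E=\{r\in P:\rho V_E(r)\ge\|y\|\}$. This set is compact, and it is nonempty by (6). If also $y_F\ge y$, then $y_{E\wedge F}\ge y$ and $R_{E\wedge F}=R_E\cap R_F$. The sets thus have the finite intersection property, and any common point serves as $r$.

*Step 2. Given $r,r'\in P$ and $y,y'\in K^\circ$, some $y''$ on the segment $[y,y']$ satisfies*

$$N_r(y'')\le N_r(y),\qquad N_{r'}(y'')\le N_{r'}(y').\tag{8}$$

Choose $E$ with $y_E\ge y$ and $V_E(r)\le N_r(y)+\varepsilon$. Choose $F$ with $y_F\ge y'$ and $V_F(r')\le N_{r'}(y')+\varepsilon$. The label of $E\wedge F$ dominates a point of $[y,y']$, and $V_{E\wedge F}=\min\{V_E,V_F\}$. That point satisfies (8) up to $\varepsilon$. Let $\varepsilon\to0$ and use compactness of the segment.

*Step 3. All nonzero functions $N_r$ are proportional.*

Let $N_r$ and $N_{r'}$ be nonzero and differentiable at $y$, with differentials $g$ and $g'$. By homogeneity, $g(y)=N_r(y)>0$ and $g'(y)=N_{r'}(y)>0$.

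Suppose that $g/g(y)\ne g'/g'(y)$. Then $g$ and $g'$ are linearly independent, so some direction $d$ has $g(d)>0>g'(d)$. Take $y'=y+\tau d\in K^\circ$ with $\tau>0$ so small that $N_{r'}(y')<N_{r'}(y)$. By convexity, $N_r>N_r(y)$ at every point of $[y,y']$ except $y$. The first inequality in (8) forces $y''=y$, and the second then fails.

Consequently $\ln(N_r/N_{r'})$ has zero gradient almost everywhere. It is locally Lipschitz on the convex open set $K^\circ$, so it is constant.

*Step 4. One point serves for all $y$.*

By Steps 1 and 3, $N_r=N_r(1)\,N$ for a single positive function $N$, where $1$ is the constant function. The map $r\mapsto N_r(1)$ is an infimum of continuous functions. It is thus upper semicontinuous and has a maximizer $q\in P$. Step 1 and (7) give

$$\|y\|\le\rho N_q(y)\le\rho\,y(q)\qquad\text{for all }y\in K^\circ.$$

By continuity, $\|y\|\le\rho\,y(q)$ on all of $K$. Lemma 3.2 yields $P\subset\rho q-(\rho-1)P$, so $s(P)\le\rho-1$. □

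We can now solve Problem 2.4 for one integration.

**THEOREM 4.4.** *For every $P$,*

$$\rho_1(P)=1+s(P).$$

*The rule of Theorem 3.1 at a Minkowski center achieves this factor at all times. No smaller factor can be guaranteed, even at the final time alone and for equations at most quadratic in the states with $X(t)=[0,1]^{n_x}$.*

*Proof.* Corollary 3.3 gives the upper bound. Suppose that a factor $\rho<1+s(P)$ could be guaranteed for the stated class. We may assume $\rho>1$. Choose $\eta$ with $\rho/(1-\eta)<1+s(P)$. By Lemma 4.2, every network has a labeling with $\|y_v\|\le\rho\|V_v\|/(1-\eta)$. This contradicts Theorem 4.3. □

*Remark 4.5.* The bounds $[0,1]^{n_x}$ can be made the actual output of the state bounding procedure of Singer and Barton (2006a, Section 4). Rescale $p_1$ to range over $[0,1]$, add a constant state $x_*=p_1$, and prepend a unit time interval on which $f_v=u_v=o_v=z_*-p_1$ for every node. The solution and its nonlinear relaxation do not move on this interval. The interval bounds expand to the natural bounds $[0,1]$ and stay there. The proof of Lemma 4.2 then applies from time 0, with $z_*=p_1$ in the test point.

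## 5. Several Integrations

We now ask how quickly further integrations remove the loss. By Lemma 4.2, to prove $\rho_k(P)\ge\rho$ it suffices to give a network in which any $k$ labelings have a node with

$$\big\|\min_jy_v^j\big\|\ge\rho\|V_v\|\quad\text{and}\quad\big\|\min_jy_v^j\big\|>0.$$

The networks in this section are explicit and have no minimum nodes. **All lower bounds in this section therefore hold for equations affine in the states, with exact state bounds.**

### 5.1. A FIXED PARAMETER SET

A single Lipschitz convex function can be approximated within $O(k^{-2/n})$ by $k$ supporting hyperplanes (Dudley, 1974). The next theorem shows that separate integrations achieve only half this exponent.

**THEOREM 5.1.** *There are positive constants $\gamma_1,\gamma_2$, depending only on $P$, such that for all $k\ge1$,*

$$1+\gamma_1k^{-1/n}\le\rho_k(P)\le1+\gamma_2k^{-1/n}.$$

*Proof.* For the upper bound, translate $P$ so that $[-r,r]^n\subset P$. There are $k$ points of $P$ forming a $\delta$-net in the maximum norm, with $\delta=O(k^{-1/n})$. If $\delta\le r/2$, put $\lambda=2\delta/r\le1$. For $p\in P$, take a net point $q$ within $\delta$ of $p/(1+\lambda)$. Then $(1+\lambda)q-p$ has norm at most $\lambda r$, so it lies in $\lambda P$. Corollary 3.3 gives $\rho_k\le1+\lambda$. The finitely many remaining $k$ are covered by $\rho_k\le n+1$.

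For the lower bound, choose affine coordinates and $R$ with $[0,1]^n\subset P\subset[1-R,R]^n$. Let $m=\lfloor k^{1/n}\rfloor+1$, so that $m^n>k$. For $1\le i\le n$ and $1\le l<m$, put $\xi_{il}(p)=p_i-l/m$. Use the leaves $R\pm\xi_{il}$ and

$$R-|\xi_{il}|=\min\{R+\xi_{il},\,R-\xi_{il}\}.$$

For each $g\in\{\tfrac12,\tfrac32,\dots,m-\tfrac12\}^n$, add the sum node

$$V_g=\sum_{i,l}\frac{(R-|\xi_{il}|)+(R+\operatorname{sgn}(g_i-l)\,\xi_{il})}{(g_i-l)^2}.$$

Each numerator is at most $2R$, with equality at $p=g/m$. The inverse squares of the half-integers sum to $\pi^2$. Hence

$$0<\|V_g\|=V_g(g/m)\le2\pi^2Rn.$$

A labeling gives the leaf $R-|\xi_{il}|$ a label $R-\sigma_{il}\xi_{il}$ with $|\sigma_{il}|\le1$. Substitution yields

$$y_g(g/m)=\|V_g\|+\frac1m\sum_ie_i(g_i),\qquad e_i(\beta)=\sum_l\frac{1-\sigma_{il}\operatorname{sgn}(\beta-l)}{|\beta-l|}.$$

All terms of $e_i$ are nonnegative. Let $\beta<\beta'$ be two possible values of $g_i$. Each of the $\beta'-\beta$ integers $l$ between them contributes at least

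$$\frac{(1+\sigma_{il})+(1-\sigma_{il})}{\beta'-\beta}$$

to $e_i(\beta)+e_i(\beta')$. This sum is therefore at least 2, and at most one value of $\beta$ has $e_i(\beta)<1$.

Each labeling thus has at most one $g$ with $\sum_ie_i(g_i)<1$. Since $m^n>k$, some $g$ has $\sum_ie_i(g_i)\ge1$ in all $k$ labelings. It follows that

$$\rho_k(P)\ge1+\frac1{2\pi^2Rnm}\ge1+\frac{k^{-1/n}}{4\pi^2Rn}.\qquad\square$$

### 5.2. BOXES WITH MANY PARAMETERS

The constants in Theorem 5.1 depend on the dimension. In high dimension, even a small improvement on the midpoint rule is expensive.

**THEOREM 5.2.** *If $P$ is a box, then*

$$2-6\sqrt{\frac{\ln 2k}{n}}\le\rho_k(P)\le1+\frac1{\lfloor k^{1/n}\rfloor}.$$

*Thus $2^{\Theta(n)}$ integrations are necessary and sufficient for any fixed factor in $(1,2)$.*

*Proof.* The box $P=[-1,1]^n$ is the union of $m^n$ boxes $g-P/m$ with $g\in P$. Corollary 3.3, with $\lambda=1/m$ and $q=g/(1+\lambda)$, gives the upper bound.

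For the lower bound, take $P=[0,1]^n$ and put $\ell=\ln2k$. We may assume $n>9\ell$. Choose $d=\lfloor\sqrt{n\ell}\rfloor$ disjoint blocks $I_1,\dots,I_d$, each of $m=\lfloor\sqrt{n/\ell}\rfloor$ coordinates. Use the leaves $p_i$ and $\min_{i\in I_b}(1-p_i)$. For each $a\in I_1\times\dots\times I_d$, add the sum node

$$V_a=\frac1d\sum_{b=1}^d\Big(p_{a_b}+\min_{i\in I_b}(1-p_i)\Big)\le1.$$

Labeling $j$ gives the leaf of block $b$ a label $\sum_i\mu_b^j(i)(1-p_i)$, where $\mu_b^j$ is a probability vector on $I_b$. At the vertex whose nonzero coordinates are $a_1,\dots,a_d$, the label $y_a^j$ equals

$$2-S_j(a)/d,\qquad S_j(a)=\sum_b\mu_b^j(a_b).$$

Choose $a$ uniformly at random. The terms of $S_j$ are independent, lie in $[0,1]$ and have mean $1/m$. Therefore

$$\mathbb E\,e^{S_j}\le\big(1+(e-1)/m\big)^d\le e^{2d/m}.$$

Summing over $j$ shows that some $a$ has $\max_jS_j(a)\le\ln k+2d/m$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,

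$$\rho_k(P)\ge2-\frac{\ln k}d-\frac2m\ge2-6\sqrt{\ell/n}.\qquad\square$$

### 5.3. ASYMMETRIC PARAMETER SETS

Finally, the factor of Theorem 4.4 can fall at most logarithmically with $k$. The pairwise comparison in the proof is related to the lower bound for task-independent scheduling rules of Christodoulou et al. (2010).

**THEOREM 5.3.** *For every $P$ and $k$,*

$$\rho_k(P)\ge\frac{1+s(P)}{4+32\ln k}.$$

*If $P$ is a simplex, then $\rho_k(P)=\Theta(1+n/\ln2k)$, with absolute constants.*

*Proof.* Let $K_1=\{y\in K:\|y\|=1\}$. By Lemma 3.2,

$$\max_{q\in P}\min_{y\in K_1}y(q)=\frac1{1+s(P)}.$$

The minimax theorem gives finitely many $\varphi_a\in K_1$ and a probability vector $\omega$ with $\|\sum_a\omega_a\varphi_a\|=1/(1+s(P))$. Choose $p^a\in P$ with $\varphi_a(p^a)=1$.

Use one leaf $\min\{\varphi_a,\varphi_b\}$ for each unordered pair, allowing $a=b$. Put $d=\lfloor8\ln k\rfloor+1$. For each tuple $T=(a_1,\dots,a_d)$, add the sum node

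$$V_T=\frac1d\sum_{l=1}^d\sum_b\omega_b\min\{\varphi_{a_l},\varphi_b\}\le\frac1{1+s(P)}.$$

In any labeling, the leaves have labels $\theta_{ab}\varphi_a+\theta_{ba}\varphi_b$ with $\theta_{ab}\ge0$ and $\theta_{ab}+\theta_{ba}=1$. The scores $\zeta_a=\sum_b\omega_b\theta_{ab}$ lie in $[0,1]$ and have mean $1/2$ under $\omega$. At $p^T=d^{-1}\sum_lp^{a_l}$, each $\varphi_{a_l}$ is at least $1/d$. Hence

$$y_T(p^T)\ge d^{-2}\sum_l\zeta_{a_l}.$$

Draw the $a_l$ independently from $\omega$. By Hoeffding's inequality, $\sum_l\zeta_{a_l}\le d/4$ with probability at most $e^{-d/8}<1/k$. Some $T$ therefore has $y_T^j(p^T)\ge1/(4d)$ in all $k$ labelings. This proves the first claim. Together with $\rho_k\ge1$, it gives the lower bound for a simplex.

For the upper bound, use barycentric coordinates and let $1\le d\le n+1$. Divide the coordinates into $d$ nonempty groups of size at most $2(n+1)/d$. Given $p$, round the total mass of each group up to a multiple of $1/d$. Assign that rounded mass to every coordinate of the group, and call the resulting vector $\tilde q$.

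Then $p\le\tilde q$. The rounded masses sum to at most 2, so $Z=\sum_i\tilde q_i\le4(n+1)/d$. Members of $K$ are nonnegative combinations of barycentric coordinates. Thus $q=\tilde q/Z$ satisfies $y(p)\le Zy(q)$ for all $y\in K$.

At most $\binom{3d}{d}\le8^d$ points $q$ arise. Lemma 3.2 and Corollary 3.3 give $\rho_k\le4(n+1)/d$ whenever $k\ge8^d$. Take $d=\min\{n+1,\lfloor\log_8k\rfloor\}$ if $k\ge8$, and use $\rho_k\le n+1$ otherwise. □

## 6. Conclusions

For the systems of Definition 2.1, the linearization in the method of Singer and Barton can be selected by a rule that is optimal in the worst case. On a box, following the relaxation at the parameter midpoint keeps every state within twice the maximal width of the nonlinear relaxation, over any horizon. No other choice of hyperplanes improves this guarantee, and improving it by a fixed amount takes exponentially many separate integrations.

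These results concern componentwise enclosures that must serve all states at once. They do not bound the size of a branch-and-bound tree, and they do not exclude better linearizations tailored to one objective. Two questions remain open. The proof of Theorem 4.3 uses compactness and gives no estimate of the number of states needed to approach $1+s(P)$. We also do not know whether that exact constant persists under exact state bounds. Section 5 shows that it does so asymptotically for boxes as $n\to\infty$, and within a factor of four for every $P$.
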